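# Optimal experimental design with singular information matrices: Global convergence and exact elimination rate of the multiplicative algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning and bandit methods often distribute measurements so as to estimate a few linear functionals of a parameter. The optimal distribution may then have a singular information matrix. The multiplicative algorithm of Silvey, Titterington and Torsney is a standard method for computing such designs. It is known to increase the design criterion, but its general convergence theory excludes singular limits. We prove that it converges to an optimal design without nonsingularity, strict concavity or uniqueness assumptions, provided that no weight is set exactly to zero. For D-, A- and c-optimality, the result covers every exponent $\lambda\le 1/2$ for arbitrary experiments and every $\lambda<1$ for features in general position. With an arbitrarily small offset in the update, it covers every $\lambda\le1$ and every positive initialization. It also extends to all finite negative-order Kiefer criteria. We determine the exact rate at which weight leaves the experiments outside the limiting support, in terms of a null space constant. Finally, we show that at $\lambda=1$ a suboptimal singular design can attract an open set of initializations.

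## 1 Introduction

A learner who can choose its measurements rarely needs the whole parameter vector. It may only have to predict at given test points [YBT06], or to compare a few arms of a linear bandit [SLM14, FJJR19]. A good allocation then ignores irrelevant directions, and its information matrix can be rank deficient.

We consider $n$ candidate experiments for a parameter $\vartheta\in\mathbb R^m$. Experiment $i$ has a positive semidefinite information matrix $A_i$. In linear regression with feature vector $a_i$, this is $A_i=a_ia_i^\top$. The target is $K^\top\vartheta$, where $K\in\mathbb R^{m\times s}$. A *design* is a probability vector $w\in\mathbb R^n$, and we set
$$
M(w):=\sum_{i=1}^n w_iA_i,\qquad C(w):=\big(K^\top M(w)^{-1}K\big)^{-1},\qquad \Phi(w):=\varphi(C(w)).
$$
The matrix $C(w)$ extends continuously to designs with singular $M(w)$. The goal is to maximize $\Phi$. The choices $\varphi(C)=\log\det C$ and $\varphi(C)=-\operatorname{tr}C^{-1}$ give D- and A-optimality for $K^\top\vartheta$, and $s=1$ gives c-optimality.

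Singular optima occur in very simple instances. If the $a_i$ are pairwise non-parallel unit vectors and $K=a_1$, then the only optimal design puts all its weight on $a_1$.

The multiplicative algorithm [STT78] uses the normalized sensitivities
$$
d_i(w):=\frac{\partial_i\Phi(w)}{\sum_j w_j\,\partial_j\Phi(w)}.
$$
We study the iteration
$$
w_i^{t+1}=\frac{w_i^t\,\big(d_i(w^t)+\alpha_t\big)^\lambda}{\sum_j w_j^t\,\big(d_j(w^t)+\alpha_t\big)^\lambda}. \tag{1}
$$
The classical algorithm has $\alpha_t\equiv0$. We allow offsets $\alpha_t\ge0$ as well.

Yu [Yu10] showed that the classical algorithm is monotone for a large class of criteria and all $\lambda\in(0,1]$. His convergence theorem needs more. In particular, the criterion must be strictly concave in $M$, and limits of $M$ along ascending sequences must be nonsingular. For $s<m$ the first condition fails, and the second fails whenever an optimal design is singular.

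The difficulty is that the sensitivities are discontinuous at a singular design. Near such a design they depend on ratios of weights that all tend to zero. A suboptimal limit forces some sensitivity to exceed one at every step, but the responsible experiment can change from step to step. Each small weight may then still decay. Proposition 2.7 shows that this really happens for $\lambda=1$. To the best of our knowledge, it has been open for general $K$ whether it can happen for smaller exponents.

**Our contribution:** We prove that the weights converge to an optimal design, whether or not it is singular or unique. The sensitivities converge as well, so the usual stopping rule terminates. The total weight outside the limiting support shrinks by the asymptotic factor $\varrho^{2\lambda}$ per step of the classical algorithm, where $\varrho\le1$ is an explicit null space constant.

For D-, A- and c-optimality with features in general position, our range $0<\lambda<1$ cannot be extended to $\lambda=1$. For arbitrary experiments we cover $\lambda\le1/2$, which includes the standard exponent for A- and c-optimality, and all $\lambda\le 1$ with a positive offset. The classical algorithm with $1/2<\lambda<1$ on arbitrary experiments is not settled here.

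**Outline of this paper:** Section 2 states the results and Section 3 reviews earlier work. The proofs are in Section 4. Section 5 examines the necessity of the hypotheses, and Section 6 lists open questions.

**Notation:** We write $\Delta$ for the set of designs and $\Delta^\circ$ for those with positive entries. Matrices and tuples of matrices carry the Frobenius inner product and norm. For a tuple $g=(g_1,\dots,g_n)$ and $S\subset[n]$, we write $g_S=(g_i)_{i\in S}$. The support of $g$ is $\{i:g_i\neq0\}$. Constants hidden in $\lesssim$ may depend on the instance and on the run, but not on $t$.

## 2 Main results

### 2.1 Our setting

**Assumption 2.1 (Criterion).**

(a) $A_i=B_iB_i^\top$ for matrices $B_i$ with $m$ rows, $\sum_iA_i\succ0$, and $K$ has rank $s$.

(b) $\varphi$ is concave and continuously differentiable on the positive definite $s\times s$ matrices, and $\nabla\varphi\succ0$. Moreover, $\varphi(C)\to-\infty$ when $C$ tends to a singular matrix. We set $\varphi=-\infty$ on singular matrices.

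(c) Either $\Sigma\mapsto\varphi(\Sigma^{-1})$ is convex, in which case we set $r:=1$, or $\varphi(C)=-\operatorname{tr}C^{-r}$ with $r>1$.

The first alternative in (c) is the monotonicity condition of [Yu10]. It holds for $\log\det C$ and for $-\operatorname{tr}C^{-p}$ with $0<p\le1$. The second alternative adds the remaining Kiefer criteria of finite negative order.

**Assumption 2.2 (Update).** We have $0<\lambda\le1/r$ and $\alpha_t\to\alpha\in[0,\infty)$, and all iterates of (1) lie in $\Delta^\circ$. In addition, one of the following holds.

- **(U1)** $\alpha>0$.
- **(U2)** $\alpha=0$ and $\lambda\le1/2$.
- **(U3)** $\alpha_t\equiv0$, $\lambda<1$, and $B_i=a_i$ are vectors, any $m$ of which are linearly independent.

**Remark 2.3.** If $w^0\in\Delta^\circ$ and all $\alpha_t>0$, positivity of the iterates is automatic. For the classical algorithm it means that no sensitivity is ever exactly zero.

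The offsets may depend on the run. For example, take $\alpha_t=0$ unless some $d_i(w^t)$ vanishes, and $\alpha_t=2^{-t}$ in that event. This rule differs from the classical one only in steps that would delete an experiment. For $\lambda\le\min\{1/2,1/r\}$, it satisfies Assumption 2.2 for every instance and every $w^0\in\Delta^\circ$.

Condition (U3) does not involve $K$, so it permits singular optima. Its independence requirement holds for univariate polynomial regression at distinct points and for almost every family of feature vectors.

### 2.2 Global convergence

Let $\Phi^*:=\max_\Delta\Phi$.

**Theorem 2.4.** Under Assumptions 2.1 and 2.2, the following statements hold.

1. **Designs:** The values $\Phi(w^t)$ are nondecreasing, and $w^t$ converges to an optimal design $w^\infty$. Moreover,
$$
\sum_{t\ge0}\big(\Phi^*-\Phi(w^t)\big)<\infty,\qquad\text{and hence}\qquad \Phi^*-\Phi(w^t)=o(1/t).
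$$
2. **Certificates:** The matrices $M(w^t)^{-1}K$ and all sensitivities $d_i(w^t)$ converge, and $\max_i d_i(w^t)\to1$.

The second statement holds even when $M(w^t)^{-1}$ is unbounded. It shows that the stopping rule $\max_id_i(w^t)\le1+\varepsilon$ terminates for every $\varepsilon>0$. Convergence of the designs alone would not imply this, because at a singular optimum the equivalence theorem holds only for suitable generalized inverses [Sil78, Puk93].

The theorem also applies to jointly sparse multi-task regression,
$$
\min_X\ \sum_i\|X_i\|\qquad\text{subject to}\qquad\sum_iB_iX_i=K .
$$
Unsmoothed reweighting for this problem, as in M-FOCUSS [CREK05], sets $X_i^t=w_i^tB_i^\top M(w^t)^{-1}K$ and $w_i^{t+1}\propto\|X_i^t\|$. This is the classical algorithm with $\varphi(C)=-\operatorname{tr}C^{-1}$ and $\lambda=1/2$.

If no block becomes zero, Theorem 2.4 shows that $X^t$ converges. It also shows that $Y:=\lim M(w^t)^{-1}K/(\operatorname{tr}C(w^t)^{-1})^{1/2}$ satisfies $\|B_i^\top Y\|\le1$ and $X_i^\infty=\|X_i^\infty\|B_i^\top Y$. These are the optimality conditions, so $X^\infty$ is a minimizer.

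### 2.3 Exact elimination rate

For a design with $C=C(w)\succ0$, define
$$
\tau(w):=\operatorname{tr}\big(C\,\nabla\varphi(C)\big),\qquad Q(w):=\nabla\varphi(C)/\tau(w).
$$

**Definition 2.5 (Null space constant).** Let $w$ be an optimal design with support $S$. For $i\in S$ put $G_i:=B_i^\top M(w)^+KC(w)Q(w)^{1/2}$, where $+$ denotes the pseudoinverse. We define
$$
\varrho(w):=\sup\left\{\frac{-\sum_{i\in S}\langle G_i,X_i\rangle}{\sum_{i\notin S}\|X_i\|}\ :\ \sum_{i=1}^nB_iX_i=0,\ X_{S^c}\ne0\right\},
$$
with $\varrho(w):=0$ if there is no such $X$.

For scalar blocks the $G_i$ are signs, and $\varrho$ is the constant with which Matt and Stöger [MS25] describe implicit $\ell^1$-regularization.

**Theorem 2.6.** In the setting of Theorem 2.4, let $S:=\operatorname{supp}w^\infty$ and assume $S\ne[n]$. Put $\varrho:=\varrho(w^\infty)$ and $\sigma^t:=\sum_{i\notin S}w_i^t$. Then $\varrho\le1$, and
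$$
\lim_{t\to\infty}\max_{i\notin S}d_i(w^t)=\varrho^2,\qquad
\lim_{t\to\infty}\frac{\sigma^{t+1}}{\sigma^t}=\left(\frac{\varrho^2+\alpha}{1+\alpha}\right)^{\lambda}.
$$
Furthermore, $\Phi^*-\Phi(w^t)\ge\tau(w^\infty)(1-\varrho^2)\,\sigma^t$ for all $t$.

Thus the unused experiments are eliminated geometrically if and only if $\varrho<1$.

The next result concerns the two restrictions on the classical algorithm.

**Proposition 2.7.** Let $\alpha_t\equiv0$.

1. For $\lambda=1$ and every $L>1$, there is a c-optimal design problem with three features in general position with the following property. From a nonempty open set of initializations, the iterates stay positive and converge to a singular design $w^\infty$ with $C(w^\infty)\le L^{-2}\max_\Delta C$.
2. There is a c-optimal design problem with three features in general position on which, for every $\lambda>0$, the first step from the uniform design deletes an experiment that every optimal design needs.
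3. Let Assumption 2.1 hold with real analytic $\varphi$, and suppose that no $d_i$ vanishes identically. For all but finitely many $\lambda>0$, the iterates stay in $\Delta^\circ$ for almost every $w^0$.

We do not identify the exceptional exponents in part 3, and $1/2$ may be among them.

## 3 Related work

Monotonicity of the multiplicative algorithm was proved for c-optimality by Fellman [Fel74], for D-optimality by Titterington [Tit76], and for A-optimality by Torsney [Tor83]. Yu [Yu10] unified these results, and his convergence theorem is the closest predecessor of Theorem 2.4. He also discusses oscillation at $\lambda=1$. Updates with an additive shift were studied for D-optimality in [DPZ08]. For D-optimality of the full parameter, where optima are nonsingular, nonasymptotic guarantees are given in [CCLY19]. Singular problems can be solved by other means, such as conic programming and interior point methods [Sag11, LP13].

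For rank-one experiments with $s=1$ and $\lambda=1/2$, the iteration is Lawson's algorithm for Chebyshev approximation [Law61, RU68]. Cline [Cli72] described its linear rate through the largest non-extremal residual, which is a precursor of Theorem 2.6. That classical theory uses a Haar condition which rules out singular optima.

The same special case is unsmoothed iteratively reweighted least squares for basis pursuit. Local convergence is treated in [Osb85]. Straszak and Vishnoi [SV16] analyze a strongly damped version and show that an exact zero can cause failure. Part 2 of Proposition 2.7 is a small example of their phenomenon. The guarantees in [DDFG10, KMS21] use smoothing and a null space property.

Our proofs use several known tools. These are the uniform boundedness of weighted projections [Ste89, Tod90], conformal decompositions [Roc69], and the Lieb–Thirring inequality [LT76, Ara90]. The argument that an approximate Lyapunov function with finitely many critical values converges is familiar from stochastic approximation [Ben99]. The use of relative entropy to obtain convergence of iterates is classical [CT84]. We take from [MS25] the device of testing an optimality condition against null vectors and splitting it over a support and its complement.

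## 4 Proofs

### 4.1 Proof ideas

Each sensitivity is the squared norm of a residual in a weighted least squares problem. The criterion enters this problem only through the matrix $Q(w^t)$, and we first show that this matrix converges.

We then sort the weights at each time. Suppose that the residuals of the $k$ largest weights have stabilized. The other residuals solve a smaller least squares problem, which depends only on the ratios of the remaining weights. Its value is their mean sensitivity. One step raises this value by a multiple of their variance, up to an error that tends to zero. Crucially, the error does not depend on how small the remaining weights are. Convexity leaves only finitely many values at which the variance can vanish, so the mean converges.

By induction, every rank in the sorted list has a limiting sensitivity. A smaller weight cannot outgrow a larger one forever, so these limits are nonincreasing. The first limit equals one, which gives optimality.

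A separate argument is needed when a limiting multiplier is zero. Only that argument uses $\lambda\le1/2$ or general position.

### 4.2 Some preliminaries

**Lemma 4.1** ([Ste89, Tod90]). For each subspace $\mathcal W\subset\mathbb R^J$ there is a constant $c$ with the following property. For every $b\in\mathbb R^J$ and all positive weights $\omega_j$, the minimizer $g$ of $\sum_j\omega_jg_j^2$ over $b+\mathcal W$ satisfies $\|g\|\le c\|b\|$.

For $w\in\Delta^\circ$ let $H(w):=M(w)^{-1}KC(w)$. Then $K^\top H=I$. If $K^\top Z=0$, then $Z^\top MH=0$, and therefore
$$
(H+Z)^\top M(H+Z)=C+Z^\top MZ .
$$
Thus each column of $(B_i^\top H(w))_i$ solves a weighted least squares problem over a fixed affine space. By Lemma 4.1 and $\sum_iA_i\succ0$, the map $H$ is bounded on $\Delta^\circ$.

The same identity gives, for $v,w\in\Delta^\circ$,
$$
C(v)\preceq H(w)^\top M(v)H(w)=C(w)+\sum_i(v_i-w_i)H(w)^\top A_iH(w). \tag{2}
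$$
Exchanging $v$ and $w$ shows that $C$ is Lipschitz. It extends to $\Delta$, and (2) remains valid for $v\in\Delta$. Passing to a limit point of $H$ shows that the extension is the usual information matrix $\min_{K^\top H=I}H^\top M(v)H$, with the minimum in the Loewner order [Puk93].

Define the residuals
$$
g_i(w):=B_i^\top H(w)Q(w)^{1/2}.
$$
Since $\partial_iC=H^\top A_iH$, we have $d_i(w)=\|g_i(w)\|^2$ and $\sum_iw_id_i(w)=1$. Concavity of $\varphi$ and (2) give, for all $v\in\Delta$,
$$
\Phi(v)-\Phi(w)\le\tau(w)\big(\operatorname{tr}(Q(w)C(v))-1\big)\le\tau(w)\Big(\sum_iv_id_i(w)-1\Big). \tag{3}
$$

Fix $H_0$ with $K^\top H_0=I$, and put
$$
\mathcal V:=\{(B_i^\top Z)_i:\ Z\in\mathbb R^{m\times s},\ K^\top Z=0\},\qquad b(w):=(B_i^\top H_0Q(w)^{1/2})_i .
$$
The optimality conditions for the residuals read
$$
g(w)\in b(w)+\mathcal V,\qquad \sum_iw_i\langle g_i(w),v_i\rangle=0\quad\text{for all }v\in\mathcal V. \tag{4}
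$$

We write $f_t(x):=(x+\alpha_t)^\lambda$ and $f(x):=(x+\alpha)^\lambda$. A superscript $t$ denotes evaluation at $w^t$. The next two lemmas are proved in Appendix A.

**Lemma 4.2.** For $w,w'\in\Delta^\circ$ and $u_i:=w_i'/w_i$,
$$
\Phi(w')-\Phi(w)\ge\frac{\tau(w)}r\Big(1-\sum_iw_id_i(w)u_i^{-r}\Big).
$$

**Lemma 4.3.** Let $D$ be a random variable with finitely many values in $[0,\chi]$, and suppose that $Y:=f_t(D)>0$. Then $\mathbb E[DY^{-r}](\mathbb EY)^r\le\mathbb ED$. Moreover, there are $c_0>0$ and $t_0$, independent of the law of $D$, such that for $t\ge t_0$:

(i) $\mathbb ED-\mathbb E[D/Y]\,\mathbb EY\ge c_0\operatorname{Var}D$;

(ii) if $\mathbb ED=1$, then $1-\mathbb E[DY^{-r}](\mathbb EY)^r\ge c_0\operatorname{Var}D$.

### 4.3 Ascent and convergence of the least squares data

Let $V_1(t):=\sum_iw_i^t(d_i^t-1)^2$.

**Lemma 4.4.** The values $\Phi(w^t)$ are nondecreasing. The residuals $g^t$ are bounded, and $\tau^t$ is bounded above and away from zero. Moreover, $\sum_tV_1(t)<\infty$, and
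$$
\frac{w_i^{t+1}}{w_i^t}=\frac{f_t(d_i^t)}{f(1)+o(1)}=\frac{f(d_i^t)}{f(1)}+o(1). \tag{5}
$$
Finally, $Q^t$ converges to a positive definite matrix. In particular, $b^t$ converges to some $b$.

*Proof.* Apply Lemmas 4.2 and 4.3 with $D=d_i^t$, where $i$ is drawn from $w^t$. This gives monotonicity. By Assumption 2.1(b) and boundedness of $C$, the matrices $C^t$ stay in a compact set of positive definite matrices. The bounds on $\tau^t$ and $g^t$ follow.

Part (ii) of Lemma 4.3 now gives $\Phi(w^{t+1})-\Phi(w^t)\gtrsim V_1(t)$ for large $t$, so $V_1$ is summable. Since $f_t\to f$ uniformly on bounded sets, the denominator in (1) tends to $f(1)$. This proves (5), and together with $V_1(t)\to0$ it gives $w^{t+1}-w^t\to0$. Hence $Q^{t+1}-Q^t\to0$.

A bounded sequence with vanishing increments and finitely many limit points converges. It therefore suffices to show that $Q(\bar w)$ depends only on the support $U$ of a limit point $\bar w$ of $w^t$.

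Along a subsequence converging to $\bar w$, we have $d_i^t\to1$ for $i\in U$. Let $\tilde w$ be another limit point with support $U$. Passing to the limit in (3) gives
$$
\Phi(\tilde w)-\Phi(\bar w)\le\big\langle\nabla\varphi(C(\bar w)),\,C(\tilde w)-C(\bar w)\big\rangle\le0 .
$$
By symmetry $\Phi(\tilde w)=\Phi(\bar w)$, so both inequalities are equalities. Thus $C(\tilde w)$ maximizes $\varphi-\langle\nabla\varphi(C(\bar w)),\cdot\rangle$, which implies $\nabla\varphi(C(\tilde w))=\nabla\varphi(C(\bar w))$. The second equality then gives $\tau(\tilde w)=\tau(\bar w)$. Hence $Q(\tilde w)=Q(\bar w)$. ∎

### 4.4 Splitting the least squares problem

For $S\subsetneq[n]$, let $T:=S^c$ and $\mathcal V_S:=\{v\in\mathcal V:v_S=0\}$. For nonnegative weights $z$ on $T$, define
$$
\mathcal E_S(z,\gamma):=\min_{v\in\mathcal V_S}\sum_{i\in T}z_i\|\gamma_i+v_i\|^2 .
$$
Let $p$ and $p'$ be the probability vectors proportional to $w_T^t$ and $w_T^{t+1}$. We write $\mathbb E_pd^t$ and $\operatorname{Var}_pd^t$ for the mean and variance of $d^t_i$ under $p$. By (4),
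$$
\sum_{i\in T}p_i\langle g_i^t,v_i\rangle=0\quad\text{for }v\in\mathcal V_S,\qquad\text{so}\qquad\mathcal E_S(p,g^t)=\mathbb E_pd^t . \tag{6}
$$

**Lemma 4.5.**

(i) For every probability vector $z$ on $T$,
$$
\big|\mathcal E_S(z,\gamma)^{1/2}-\mathcal E_S(z,\gamma')^{1/2}\big|\le\operatorname{dist}(\gamma-\gamma',\mathcal V_S)\lesssim\|\gamma_S-\gamma'_S\|+\operatorname{dist}(\gamma-\gamma',\mathcal V).
$$

(ii) For large $t$, we have $\mathcal E_S(p',g^t)\ge\mathbb E_pd^t+c_0\operatorname{Var}_pd^t$.

*Proof.* (i) The function $\mathcal E_S(z,\cdot)^{1/2}$ is a seminorm bounded by $\operatorname{dist}(\cdot,\mathcal V_S)$. The second inequality compares two seminorms with the same kernel $\mathcal V_S$ on a finite-dimensional space.

(ii) Let $D=d_i^t$ with $i$ drawn from $p$, and let $Y=f_t(D)$. Put $a:=\mathbb ED$ and $e:=a-\mathbb E[D/Y]\,\mathbb EY$. The claim is trivial if $a=0$, so assume $a>0$. For $v\in\mathcal V_S$, equation (6) and Cauchy–Schwarz give
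$$
a^2=\Big(\sum_{i\in T}p_i\langle g_i^t,g_i^t+v_i\rangle\Big)^2\le\Big(\sum_{i\in T}\frac{p_i^2d_i^t}{p_i'}\Big)\sum_{i\in T}p_i'\|g_i^t+v_i\|^2 .
$$
The first factor on the right equals $a-e$. Hence $\mathcal E_S(p',g^t)\ge a^2/(a-e)\ge a+e$, and Lemma 4.3(i) completes the proof. ∎

### 4.5 Induction over the sorted weights

For each $t$, choose a permutation $\pi_t$ such that $\omega_k(t):=w^t_{\pi_t(k)}$ is nonincreasing in $k$. Let $T_k(t):=\{\pi_t(k),\dots,\pi_t(n)\}$, and let $\sigma_k(t)$ be its total weight. Let $\mu_k(t)$ and $V_k(t)$ be the mean and variance of $d_i^t$ under the normalized weights on $T_k(t)$. For $k=1$ this agrees with the earlier definition of $V_1$.

We call level $k$ *settled* if $\mu_k(t)$ converges to some $\delta_k$ and $V_k(t)\to0$. Since $\omega_k\ge\sigma_k/n$, a settled level satisfies $d^t_{\pi_t(k)}\to\delta_k$. We call a settled level *regular* if, in addition:

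- $f(\delta_k)>0$;
- $g^{t+1}_{\pi_t(k)}-g^t_{\pi_t(k)}\to0$;
- the pairs $\big(\pi_t(k),g^t_{\pi_t(k)}\big)$ have finitely many limit points.

**Lemma 4.6.** Let $0\le k<n$, and suppose that levels $1,\dots,k$ are regular. Then level $k+1$ is settled, and it is regular if $f(\delta_{k+1})>0$. If $k\ge1$ and $\delta_{k+1}\ne\delta_k$, then $\delta_{k+1}<\delta_k$ and $T_{k+1}(t)$ is eventually constant.

*Proof.* Write $\mu=\mu_{k+1}$ and $V=V_{k+1}$.

**Step 1 (Approximate ascent).** We claim that
$$
\liminf_{t\to\infty}\big[\mu(t+1)-\mu(t)-c_0V(t)\big]\ge0. \tag{7}
$$
It suffices to consider a sequence of times along which $\pi_t$ is constant and, if $k\ge1$, the ratio $\omega_{k+1}(t)/\omega_k(t)$ tends to some $\kappa$. Let $T:=T_{k+1}(t)$ and $S:=T^c$. By (5), all multipliers $w_i^{t+1}/w_i^t$ are bounded above. By regularity, those on $S$ are bounded away from zero.

Suppose first that $k=0$ or $\kappa=0$. Then $T_{k+1}(t+1)=T$ for large $t$ in the sequence. Regularity gives $g_S^{t+1}-g_S^t\to0$. By (4) and Lemma 4.4, also $\operatorname{dist}(g^{t+1}-g^t,\mathcal V)\to0$. Equation (6) and Lemma 4.5 yield
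$$
\mu(t+1)=\mathcal E_S(p',g^{t+1})=\mathcal E_S(p',g^t)+o(1)\ge\mu(t)+c_0V(t)+o(1).
$$

Suppose next that $\kappa>0$. Then $\sigma_{k+1}(t)/\sigma_k(t)$ is bounded away from zero. Since level $k$ is settled, we get $\mu(t)\to\delta_k$, $V(t)\to0$ and $d^t_{\pi_t(k+1)}\to\delta_k$. The multipliers of the $k+1$ largest weights are therefore bounded away from zero. It follows that $\omega_{k+1}(t+1)\gtrsim\omega_{k+1}(t)$, while $\omega_k(t+1)\lesssim\omega_k(t)$. So the same reasoning applies at the times $t+1$ and gives $\mu(t+1)\to\delta_k$. This proves (7).

**Step 2 (Finitely many stationary values).** Consider a sequence of times along which $V(t)\to0$. After passing to a subsequence, $\pi_t$ is constant, $g^t\to\gamma$, $p\to z$ and $\mu(t)\to\delta$. Put $U:=\operatorname{supp}z$. Then $\pi_t(k+1)\in U$, and $\|\gamma_i\|^2=\delta$ for $i\in U$. Also $\gamma\in b+\mathcal V$, and (6) gives
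$$
\sum_{i\in T}z_i\langle\gamma_i,v_i\rangle=0\qquad\text{for all }v\in\mathcal V_S. \tag{8}
$$

By regularity of the first $k$ levels, the triple $(S,\gamma_S,U)$ has finitely many possible values. Let $(\tilde\gamma,\tilde z,\tilde\delta)$ arise from another such sequence with the same triple. Then $\tilde\gamma-\gamma\in\mathcal V_S$, and (8) implies
$$
\tilde\delta=\sum_{i\in U}z_i\|\tilde\gamma_i\|^2=\delta+\sum_{i\in U}z_i\|\tilde\gamma_i-\gamma_i\|^2 .
$$
By symmetry, $\tilde\delta=\delta$ and $\tilde\gamma_U=\gamma_U$. Hence $\delta$ lies in a fixed finite set $\mathcal D$, and $\gamma_U$ also has finitely many possible values.

**Step 3 (The level is settled).** Suppose that $\liminf\mu<\limsup\mu$, and choose $c\notin\mathcal D$ strictly between them. There are infinitely many $t$ with $\mu(t+1)<c\le\mu(t)$. Along these times, (7) forces $V(t)\to0$ and $\mu(t+1)-\mu(t)\to0$. Thus $\mu(t)\to c$, which contradicts Step 2. So $\mu$ converges, and (7) gives $V(t)\to0$.

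**Step 4 (Regularity).** Assume $f(\delta_{k+1})>0$. Finiteness of the limit points follows from Step 2. Take a subsequence as in that step along which also $g^{t+1}\to\gamma'$. Then $\gamma'-\gamma\in\mathcal V_S$.

The multipliers on $U$ have the common positive limit $f(\delta_{k+1})/f(1)$, and the others are bounded. Therefore $p'\to z$. Equation (6) at time $t+1$, with the same set $S$, shows that (8) holds for $\gamma'$ as well. Subtracting and choosing $v=\gamma'-\gamma$ gives $\gamma'_U=\gamma_U$. Hence level $k+1$ is regular.

**Step 5 (Ordering).** Let $k\ge1$ and $\delta_{k+1}\ne\delta_k$. The case $\kappa>0$ of Step 1 cannot occur, so $\omega_{k+1}/\omega_k\to0$ and $T_{k+1}(t)$ is eventually constant. By (5),
$$
\frac{\sigma_{k+1}(t+1)}{\sigma_{k+1}(t)}\to\frac{f(\delta_{k+1})}{f(1)},\qquad
\frac{\sigma_k(t+1)}{\sigma_k(t)}\le\frac{\sum_{i\in T_k(t)}w_i^{t+1}}{\sigma_k(t)}\to\frac{f(\delta_k)}{f(1)} .
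$$
Since $0<\sigma_{k+1}\le\sigma_k$, we must have $f(\delta_{k+1})\le f(\delta_k)$. Hence $\delta_{k+1}<\delta_k$. ∎

### 4.6 A level with vanishing multiplier

Suppose that levels $1,\dots,k$ are regular and $f(\delta_{k+1})=0$. Then $\alpha=\delta_{k+1}=0$. Since $\delta_1=1$, we have $k\ge1$. By Lemma 4.6, $T_{k+1}(t)$ eventually equals a fixed set $T$. Put $S:=T^c$. By regularity, $g_S^t$ has vanishing increments and finitely many limit points, so it converges.

**Lemma 4.7.** In this situation, $g_T^t\to0$.

*Proof.* Let $\gamma$ be a limit point of $g^t$. Put $\mathcal W:=\{v_T:v\in\mathcal V_S\}$ and $\mathcal N:=\mathcal W^\perp$. By Lemma 4.5(i), there are $e^t\to0$ such that
$$
g_T^t\in\gamma_T+e^t+\mathcal W .
$$
By (6), $g_T^t$ minimizes $\sum_{i\in T}w_i^t\|g_i\|^2$ over this affine space. If $\gamma_T\in\mathcal W$, Lemma 4.1 gives $\|g_T^t\|\lesssim\|e^t\|$, and we are done.

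We assume $\gamma_T\notin\mathcal W$ and derive a contradiction. Put
$$
\eta_t:=\mathcal E_S(w_T^t,\gamma)>0,\qquad\sigma_t:=\sigma_{k+1}(t).
$$
Equations (5) and (6) and Lemma 4.5(i) give
$$
\sigma_{t+1}/\sigma_t\to0,\qquad\eta_t/\sigma_t\to0. \tag{9}
$$
Call $U\subset T$ *inconsistent* if no element of $\gamma_T+\mathcal W$ vanishes on $U$. There are finitely many such sets, so
$$
\eta_t\gtrsim\min_{i\in U}w_i^t\qquad\text{for every inconsistent }U. \tag{10}
$$

**Step 1 (A null vector correlated with $\gamma_T$).** Fix a large $t$, and let $x_i:=w_i^tg_i^t$ for $i\in T$. By (6), $x\in\mathcal N$.

Let $\hat g\in\gamma_T+\mathcal W$ attain the minimum defining $\eta_t$, and put $\xi_i:=w_i^t\hat g_i/\eta_t$. Then $\xi\in\mathcal N$ and $\langle\gamma_T,\xi\rangle=1$. The tuple $(\xi_i/w_i^t)_i$ is orthogonal to $\mathcal N\cap\gamma_T^\perp$. Thus $\xi$ minimizes $\sum_i\|\xi_i\|^2/w_i^t$ over the fixed affine space $\{\xi\in\mathcal N:\langle\gamma_T,\xi\rangle=1\}$. Lemma 4.1 shows that $\|\xi\|\lesssim1$. Consequently,
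$$
\langle\gamma_T,x\rangle=\langle\hat g,x\rangle=\eta_t\langle\xi,g_T^t\rangle=\eta_t\big(1+\langle\xi,e^t\rangle\big)\ge\eta_t/2. \tag{11}
$$

**Step 2 (Conformal decomposition).** The intersection of $\mathcal N$ with a closed coordinate orthant is a pointed polyhedral cone. Let $\mathcal R$ be the finite set of unit vectors that span extreme rays of these cones. We can write $x=\sum_\nu c_\nu y^\nu$ with at most $\dim\mathcal N$ terms, where $c_\nu\ge0$ and all $y^\nu\in\mathcal R$ lie in one orthant.

There is no cancellation in this sum, so $\|x_i\|\gtrsim c_\nu$ for every $i$ in the support of $y^\nu$. By (11), some term has $c_\nu\langle\gamma_T,y^\nu\rangle\gtrsim\eta_t$. Its support $U_1$ is inconsistent, because $y^\nu\perp\mathcal W$ and $\langle\gamma_T,y^\nu\rangle\neq0$. We obtain
$$
\|x_i\|\gtrsim\eta_t\qquad\text{for all }i\in U_1. \tag{12}
$$

**Step 3 (The case $\lambda\le1/2$).** The sensitivities are bounded, so $f_t(d_i^t)\gtrsim(d_i^t)^{1/2}$. Hence $w_i^{t+1}\gtrsim\|x_i\|$. By (10) and (12), $\eta_{t+1}\gtrsim\eta_t$. So $\eta_t$ decays at most exponentially, which contradicts (9).

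**Step 4 (The case (U3) with $\lambda>1/2$).** Put $\theta:=2\lambda-1\in(0,1)$, $\Gamma_t:=\sigma_t/\eta_t$ and $N:=\sum_{i\in T}\|x_i\|$. Up to factors bounded above and below,
$$
w_i^{t+1}\asymp\|x_i\|\,\|g_i^t\|^\theta=\|x_i\|\big(\|x_i\|/w_i^t\big)^\theta. \tag{13}
$$
Together with (10), (11), (12) and $w_i^t\le\sigma_t$, this gives
$$
\sigma_{t+1}\lesssim N,\qquad\eta_t\lesssim N,\qquad\eta_{t+1}\gtrsim\eta_t\Gamma_t^{-\theta}. \tag{14}
$$

We now use general position. Passing to a limit point in $M^tH^t=KC^t$ shows that the columns of $K$ lie in the span of $\{a_i:i\in S\}$. Therefore
$$
\mathcal W=\{(a_i^\top Z)_{i\in T}:\ a_i^\top Z=0\text{ for all }i\in S\}.
$$
Let $q:=\max\{m-|S|,0\}$. On any $q$ indices of $T$, the entries of an element of $\mathcal W$ can be prescribed freely, and they determine the element. In particular, every nonzero element of $\mathcal N$ has more than $q$ indices in its support.

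Some term of the decomposition in Step 2 has $c_\nu\gtrsim N$. Choose a set $U$ of $q$ indices in its support. Then $\|x_i\|\gtrsim N$ on $U$, so
$$
w_i^t\gtrsim N,\qquad w_i^{t+1}\gtrsim N(N/\sigma_t)^\theta\qquad\text{for }i\in U. \tag{15}
$$
Let $\gamma^U$ be the unique element of $\gamma_T+\mathcal W$ that vanishes on $U$. It belongs to a fixed finite family, and $\langle\gamma^U,x\rangle\ge\eta_t/2$ by (11). Hence there is an index $j$ with $\gamma_j^U\ne0$ and $\|x_j\|\gtrsim\eta_t$. By uniqueness of $\gamma^U$, the set $U\cup\{j\}$ is inconsistent. Now (10) and (15) give $\eta_t\gtrsim\min\{N,w_j^t\}$. We distinguish two cases.

- If $w_j^t\ge N$, then $N\lesssim\eta_t$, and (14) gives $\Gamma_{t+1}\lesssim\Gamma_t^\theta$.
- If $w_j^t<N$, then $w_j^t\lesssim\eta_t$, and (13) gives $w_j^{t+1}\gtrsim\eta_t$. Applying (10) to $U\cup\{j\}$ at time $t+1$ yields $\eta_{t+1}\gtrsim\min\{\eta_t,N(N/\sigma_t)^\theta\}$. By (14),
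$$
\Gamma_{t+1}\lesssim\max\Big\{\frac{\sigma_{t+1}}{\sigma_t}\Gamma_t,\ \Gamma_t^\theta\Big\}.
$$

In both cases, (9) gives $\Gamma_{t+1}\le\max\{\Gamma_t/2,\ c\,\Gamma_t^\theta\}$ for a constant $c$ and all large $t$. Since $\theta<1$, the sequence $\Gamma_t$ is bounded. This contradicts (9). ∎

We now apply Lemma 4.6 repeatedly. Either all levels are regular, or we reach the situation of Lemma 4.7, in which all remaining levels are settled with limit zero. In the first case, each $g_i^t$ has vanishing increments and finitely many limit points. In the second case, $g_S^t$ converges and $g_T^t\to0$. This proves the following result.

**Proposition 4.8.** All levels are settled, with $1=\delta_1\ge\delta_2\ge\dots\ge\delta_n\ge0$. The residuals $g^t$ converge to a limit $g^\infty$.

### 4.7 Proof of Theorem 2.4

By Proposition 4.8, the sensitivities converge and $\max_id_i^t\to1$. Inequality (3) then shows that $\varepsilon_t:=\Phi^*-\Phi(w^t)\to0$.

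Let $\bar w$ be a limit point of $w^t$, with support $S$. It is optimal. For $i\in S$ we have $d_i^t\to1$ along a subsequence, and hence along the whole sequence. Define
$$
R_t:=\sum_{i\in S}\bar w_i\log(\bar w_i/w_i^t)\ge0 .
$$
By concavity of $f_t$, the denominator in (1) is at most $f_t(1)$. We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and then (3). For large $t$ and some $c>0$, this gives
$$
R_{t+1}-R_t\le-\lambda\sum_{i\in S}\bar w_i\log\Big(1+\frac{d_i^t-1}{1+\alpha_t}\Big)\le-c\,\varepsilon_t+\sum_{i\in S}\bar w_i(d_i^t-1)^2. \tag{16}
$$

By Pinsker's inequality, there is $\zeta_0>0$ such that $R_t\le\zeta_0$ implies $w_i^t\ge\bar w_i/2$ for all $i\in S$. In that case the last sum in (16) is at most $2V_1(t)$.

Given $0<\zeta\le\zeta_0$, choose a large $t_1$ with $R_{t_1}\le\zeta/2$ and $2\sum_{t\ge t_1}V_1(t)\le\zeta/2$. Induction using (16) gives $R_t\le\zeta$ for all $t\ge t_1$. Thus $w^t\to\bar w$.

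Summing (16) gives $\sum_t\varepsilon_t<\infty$. Since $\varepsilon_t$ is nonincreasing, $t\varepsilon_t\to0$.

Finally, $g^t$ and $(Q^t)^{-1/2}$ converge, and the map $H\mapsto(B_i^\top H)_i$ is injective. Hence $H^t$ converges to some $H^\infty$. It follows that $M(w^t)^{-1}K=H^t(C^t)^{-1}$ converges. ∎

### 4.8 Proof of Theorem 2.6

Let $T:=S^c$ and $\delta:=\delta_{|S|+1}\le1$. For large $t$ we have $T_{|S|+1}(t)=T$. Proposition 4.8 and (5) give
$$
\max_{i\in T}d_i^t\to\delta,\qquad\sigma^{t+1}/\sigma^t\to f(\delta)/f(1).
$$
We show that $\delta=\varrho^2$.

We have $M(w^\infty)H^\infty=KC(w^\infty)$. For $i\in S$, the range of $B_i$ lies in that of $M(w^\infty)$, so $g_i^\infty=G_i$. If $\sum_iB_iX_i=0$, then $\sum_i\langle g_i^\infty,X_i\rangle=0$. Splitting this sum gives
$$
-\sum_{i\in S}\langle G_i,X_i\rangle=\sum_{i\in T}\langle g_i^\infty,X_i\rangle. \tag{17}
$$

**Upper bound.** The right-hand side of (17) is at most $\sqrt\delta\sum_{i\in T}\|X_i\|$. Hence $\varrho\le\sqrt\delta$. Also $\varrho\ge0$, since $X$ can be replaced by $-X$.

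**Lower bound.** Assume $\delta>0$, and set $X_i:=w_i^tg_i^t$ for $i\in T$. Then
$$
\sum_{i\in T}B_iX_i=\Big(KC^t-\sum_{i\in S}w_i^tA_iH^t\Big)(Q^t)^{1/2}.
$$
The columns of this matrix lie in the range of $M(w^\infty)$, which is the sum of the ranges of the $B_i$ with $i\in S$. So $X_T$ extends to a tuple with $\sum_iB_iX_i=0$. Since level $|S|+1$ is settled, (17) yields
$$
\varrho\ge\frac{\sum_{i\in T}w_i^t\langle g_i^\infty,g_i^t\rangle}{\sum_{i\in T}w_i^t\|g_i^t\|}\longrightarrow\frac{\delta}{\sqrt\delta}=\sqrt\delta .
$$

For the last claim, apply (3) with $v=w^t$ and $w=w^{t'}$, and let $t'\to\infty$. The limiting sensitivities equal $1$ on $S$ and are at most $\varrho^2$ on $T$. ∎

## 5 Sharpness of the assumptions

We prove Proposition 2.7. In parts 1 and 2 we take $m=2$ and $K=(1,0)^\top$. Then $H=(1,h)^\top$,
$$
C(w)=\min_{h\in\mathbb R}\sum_iw_i(a_{i1}+a_{i2}h)^2,
$$
and the sensitivities are proportional to the squared residuals at the minimizer.

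**Part 1.** Let $a_1=(1,0)^\top$, $a_2=(L,1)^\top$ and $a_3=(L,-1)^\top$. The residuals are
$$
1,\qquad\frac{2Lw_3}{w_2+w_3},\qquad\frac{2Lw_2}{w_2+w_3}.
$$
Put $y_i:=w_i/w_1$. For $\lambda=1$, one step maps $(y_2,y_3)$ to $\kappa\,(y_3,y_2)$, where
$$
\kappa:=\frac{4L^2y_2y_3}{(y_2+y_3)^2}.
$$
This map preserves $\kappa$. On the nonempty open set $\{\kappa<1\}$, the iterates therefore stay positive and converge to the singular design $(1,0,0)$, where $C=1$. The design $(0,\frac12,\frac12)$ has $C=L^2$.

**Part 2.** Let $a_1=(0,9)^\top$, $a_2=(2,1)^\top$ and $a_3=(1,-2)^\top$. At the uniform design, $M$ is diagonal. Thus $h=0$ and $d_1=0$, and the first experiment is deleted. Every design with $w_1=0$ has $C\le25/9$, as the choice $h=-1/3$ shows. The design $(\frac1{10},\frac9{10},0)$ has $C=81/25>25/9$.

**Part 3.** Since $Q\succ0$, we have $d_i(w)=0$ if and only if $B_i^\top M(w)^{-1}K=0$. This is a nontrivial algebraic condition on $w$. Hence $\Omega:=\{w\in\Delta^\circ:d_i(w)>0\text{ for all }i\}$ is open, has full measure, and has finitely many connected components.

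In the coordinates $y=\log w\in\mathbb R^n/\mathbb R\mathbf 1$, the update on $\Omega$ is the analytic map $y\mapsto y+\lambda\log d$. At each point, its Jacobian determinant is a polynomial in $\lambda$ with constant term one. Choose one point in each component, and exclude the finitely many roots of the corresponding polynomials.

For every other $\lambda$, the determinant vanishes only on a null set. By the inverse function theorem, preimages of null sets are then null. The initializations whose orbit leaves $\Omega$ thus form a countable union of null sets. ∎

## 6 Discussions

We have shown that singular information matrices do not prevent the multiplicative algorithm from finding and certifying an optimal design, in the ranges of Assumption 2.2. Three questions remain.

1. *Large exponents without general position.* Does Theorem 2.4 hold for $\alpha_t\equiv0$, $r=1$ and $1/2<\lambda<1$ on arbitrary experiments? Only Lemma 4.7 is missing. In any counterexample, some weights must decay faster than every exponential.
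2. *Nonasymptotic guarantees.* Our constants depend on the instance and on the run. Which assumptions on the features give explicit iteration bounds when the optimum is singular?
3. *Infinite design spaces and nonsmooth criteria.* The induction uses finiteness of the candidate set, and Lemma 4.4 uses differentiability of $\varphi$. Continuous design spaces and the minimax criteria used in bandits need further arguments.

## Appendix A: Proofs of technical lemmas

### A.1 Proof of Lemma 4.2

For $r=1$, this is the majorization underlying [Yu10]. Write $M=M(w)$ and $\Sigma=C(w)^{-1}$, and define
$$
P_i:=w_iK^\top M^{-1}A_iM^{-1}K,\qquad\text{so that}\qquad\sum_iP_i=\Sigma .
$$
For $v\in\mathbb R^s$ and $y:=M^{-1}Kv$, we have
$$
v^\top C(w')^{-1}v=\max_{h\in\mathbb R^m}\sum_iw_i\big(2h^\top A_iy-u_ih^\top A_ih\big)\le\sum_i\frac{w_i}{u_i}\,y^\top A_iy .
$$
Hence $C(w')^{-1}\preceq\sum_iP_i/u_i$.

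The function $\psi(\Sigma):=-\varphi(\Sigma^{-1})$ is increasing, and its gradient is $C\nabla\varphi(C)C$. Thus $\langle\nabla\psi(\Sigma),P_i\rangle=\tau w_id_i$. If $r=1$, then $\psi$ is concave, and
$$
\psi\Big(\sum_iP_i/u_i\Big)\le\psi(\Sigma)+\tau\sum_iw_id_i(u_i^{-1}-1).
$$
This is the claim.

For $r>1$ we have $\psi(\Sigma)=\operatorname{tr}\Sigma^r$ and $\tau=r\operatorname{tr}\Sigma^r$. The Lieb–Thirring inequality [LT76, Ara90] states that $\operatorname{tr}(U^{1/2}WU^{1/2})^r\le\operatorname{tr}(U^rW^r)$ for $U,W\succeq0$ and $r\ge1$. Apply it with $F:=[P_1^{1/2},\dots,P_n^{1/2}]$, $W:=F^\top F$ and $U:=\operatorname{diag}(u_1^{-1}I_s,\dots,u_n^{-1}I_s)$. Since $W^r=F^\top\Sigma^{r-1}F$, we get
$$
\operatorname{tr}\Big(\sum_iP_i/u_i\Big)^r=\operatorname{tr}(U^{1/2}WU^{1/2})^r\le\sum_iu_i^{-r}\operatorname{tr}(\Sigma^{r-1}P_i)=\frac\tau r\sum_iw_id_iu_i^{-r}.
$$
Subtracting this from $\psi(\Sigma)=\tau/r$ proves the claim. ∎

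### A.2 Proof of Lemma 4.3

Since $\lambda r\le1$, both $x/f_t(x)^r$ and $f_t(x)^r$ are nondecreasing where $f_t>0$. Chebyshev's association inequality gives
$$
\mathbb E[DY^{-r}]\,\mathbb EY^r\le\mathbb ED. \tag{18}
$$
The first claim follows from $(\mathbb EY)^r\le\mathbb EY^r$.

(i) Let $h_t(x):=x/f_t(x)$. Then
$$
f_t'(x)=\lambda(x+\alpha_t)^{\lambda-1},\qquad h_t'(x)=\frac{(1-\lambda)x+\alpha_t}{(x+\alpha_t)^{1+\lambda}} .
$$
Assumption 2.2 implies that $\lambda<1$ or $\alpha>0$. So for large $t$, both derivatives have a common positive lower bound on $(0,\chi]$ that does not depend on $t$. With $D'$ an independent copy of $D$,
$$
\mathbb ED-\mathbb E[D/Y]\,\mathbb EY=\tfrac12\,\mathbb E\big[(f_t(D)-f_t(D'))(h_t(D)-h_t(D'))\big]\gtrsim\operatorname{Var}D .
$$

(ii) For $r=1$ this is (i), so let $r>1$. The variable $Y$ is bounded by a constant $y_{\max}$, and $a:=\mathbb EY\ge\mathbb ED^\lambda\ge\chi^{\lambda-1}$. The function
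$$
(y,a)\mapsto\frac{y^r-a^r-ra^{r-1}(y-a)}{(y-a)^2}
$$
extends to a positive continuous function on the compact set $[0,y_{\max}]\times[\chi^{\lambda-1},y_{\max}]$. Therefore $\mathbb EY^r-(\mathbb EY)^r\gtrsim\operatorname{Var}Y\gtrsim\operatorname{Var}D$. By (18),
$$
1-\mathbb E[DY^{-r}](\mathbb EY)^r\ge\frac{\mathbb EY^r-(\mathbb EY)^r}{\mathbb EY^r}\gtrsim\operatorname{Var}D .
$$
This completes the proof. ∎
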